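# GAP-FREE ERROR BOUNDS FOR DISTRIBUTIONAL WORLD MODEL VALUE ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributional planning in a learned world model predicts the return law of an optimal policy, but this law can jump when model error reverses a close decision. The existing guarantee for latent belief models excludes close decisions through a uniform action gap. On the belief simplex, such a gap exists only if a single action is optimal everywhere. We remove the gap. Our Wasserstein bound allows ties, vanishes with the model error, and contains the earlier bound with its constant. The earlier Lipschitz hypothesis on the return law can also be replaced by regularity of either the learned or the true dynamics. A converse, valid for every POMDP, shows that the quantity in our bound governs the worst-case error. For regular dynamics under a margin condition with exponent $\alpha$, reward and transition errors contribute to the $W_p$ error with exponents $\alpha/p$ and $\alpha/(\alpha+p)$. These rates are minimax optimal, including their dependence on the horizon.

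## 1 INTRODUCTION

Distributional value iteration in a world model produces a policy and a prediction of its return law. Anonymous (2026, Theorem 1) bounds the error of this prediction under partial observability. If the one-step reward and transition errors are $\epsilon_R$ and $\epsilon_\tau$, the true and learned optimal laws are within

$$e_*=\frac{\epsilon_R+\gamma L\epsilon_\tau}{1-\gamma}$$

in $W_p$, and the two optimal policies agree. The theorem assumes that the learned optimal law is $L$-Lipschitz and that, at every belief, the best action beats all others by some $\Delta_*>2e_*$.

Both hypotheses fail at ordinary decision boundaries. The return law jumps where a safe action gives way to a risky one. On a convex belief space, the gap forces the optimal policy to ignore its observations (Proposition 2). This leaves a basic question: *How accurate is the learned optimal return law when the learned policy can differ from the true one?*

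We answer it by reproducing the learned law with a policy in the true environment whose remaining regret is controlled at every stopping time. The contributions are:

- An error bound with no action gap and a weaker regularity hypothesis, which contains the earlier theorem (Theorem 1). In $W_1$, belief-valued latents over finitely many hidden states need no regularity hypothesis.
- A converse for every POMDP and initial belief (Theorem 2).
- Explicit rates under a margin condition, with a matching lower bound for all procedures (Corollary 1 and Theorem 3).

## 2 RELATED WORK

**DistRL** Bellemare et al. (2017) showed that the distributional optimality operator is unstable near ties. The convergence theorem of Preuett et al. (2026) for POMDPs assumes a unique optimal policy. Rowland et al. (2024, Appendix F.2) estimate the optimal return law of a tabular MDP under an action gap. They suggest targeting the law of *some* optimal policy when there are ties, and we adopt that target. The closest result is that of Anonymous (2026), whose error model and quantile coupling we reuse.

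**Offline RL** Margin conditions originate in classification (Mammen & Tsybakov, 1999; Audibert & Tsybakov, 2007) and yield fast regret rates in RL (Farahmand, 2011; Hu et al., 2021). Hu et al. obtain the regret exponent $p(1+\alpha)/(p+\alpha)$ from $L^p$ errors in action values. Our split into small and large gaps comes from this literature. Its bounds concern expected returns, whereas ours concern return laws.

**World Models** Regularity converts model error into value error (Asadi et al., 2018; Gelada et al., 2019; Zhou et al., 2024). We express regularity through bisimulation metrics (Ferns et al., 2004; Calo et al., 2024). Our tracking condition adapts the simulation functions of Girard & Pappas (2007). Transferring a policy by running a coupled copy of the model is also an established idea (Haesaert et al., 2017; Backhoff-Veraguas et al., 2020). To our knowledge, the stopping-time description of learned optimal laws, its converse, and the resulting minimax rates are new.

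## 3 SETTING

### 3.1 PARTIALLY OBSERVABLE MARKOV DECISION PROCESS

Fix $p\in[1,\infty)$, $0<\gamma<1$ and a finite action set $\mathcal A$. Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. All spaces are standard Borel. Maps, metrics, kernels and assumed couplings are measurable in all their arguments, so couplings can be disintegrated and glued measurably.

A POMDP $\mathcal P$ induces a belief MDP on $\Delta$, with reward and next belief $(R,B')\sim P(\cdot\mid b,a)$. Rewards lie in an interval of length $(1-\gamma)\Lambda>0$, so any two returns differ by at most $\Lambda$. Let $V^*,Q^*$ be the optimal values. Let $\pi^*$ be a deterministic stationary optimal policy, with return law $\eta_P^*$. Set

$$g(b,a)=V^*(b)-Q^*(b,a).$$

### 3.2 LATENT BELIEF MDP

A learned model consists of a latent space $\hat\Delta$ with metric $d$, an encoder $\phi:\Delta\to\hat\Delta$, a kernel $(\hat R,X')\sim\hat P(\cdot\mid x,a)$, and a deterministic stationary policy $\hat\pi^*$ that is optimal for $\hat P$. Learned rewards have uniformly bounded $p$-th moments. The return law of $\hat\pi^*$ from $x$ is $\hat\eta^*(x)$, with mean $\hat V^*(x)$.

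### 3.3 CONTROLLERS AND OPTIMAL RETURN LAWS

A *controller* $\sigma$ from $b$ has a memory space $\mathcal M$, maps $\beta:\mathcal M\to\Delta$ and $a_\sigma:\mathcal M\to\mathcal A$, and an initial memory $m_0$ with $\beta(m_0)=b$. At memory $m$, a kernel draws $(R,M')$ so that

$$(R,\beta(M'))\sim P(\cdot\mid\beta(m),a_\sigma(m)).$$

Controllers represent the randomized history-dependent policies with a deterministic first action. To execute one, sample $M'$ conditionally on the observed $(R,B')$.

Write $B_t=\beta(M_t)$ and $A_t=a_\sigma(M_t)$. Let $\eta^\sigma(m)$ be the return law from $m$, with mean $V^\sigma(m)$. By telescoping, the *remaining regret* is

$$\rho(m):=V^*(\beta(m))-V^\sigma(m)=\mathbb E_m\sum_{t\ge0}\gamma^tg(B_t,A_t).\tag{1}$$

A controller is optimal if $\rho(m_0)=0$. Let $\mathcal N^*(b)$ be the set of return laws of optimal controllers from $b$, and define

$$\operatorname{err}_b(\nu)=\inf_{\eta\in\mathcal N^*(b)}W_p(\nu,\eta).$$

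If the optimal action is almost surely unique along the optimal trajectory, then $\operatorname{err}_b(\nu)=W_p(\nu,\eta_P^*(b))$.

## 4 DISTRIBUTIONAL PLANNING WITHOUT AN ACTION GAP

We first reproduce the learned law in the true POMDP and then compare it with the optimal laws. Proofs are in Appendix B.

### 4.1 MODEL ERROR AND REGULARITY

The first assumption is that of Anonymous (2026).

**Assumption 1** (One-step error). *For all $b,a$, some coupling of $(R,B')\sim P(\cdot\mid b,a)$ and $(\hat R,X')\sim\hat P(\cdot\mid\phi(b),a)$ satisfies $\|R-\hat R\|_p\le\epsilon_R$ and $\|d(\phi(B'),X')\|_p\le\epsilon_\tau$.*

A pseudometric $D$ on the states of an MDP is a *bisimulation pseudometric* if, for all states $x_1,x_2$ and each common action, the two transitions have a coupling with

$$\big\||R_1-R_2|+\gamma D(X_1',X_2')\big\|_p\le D(x_1,x_2).\tag{2}$$

**Assumption 2** (Regularity). *At least one of the following holds.*

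*(a) $W_p(\hat\eta^*(x),\hat\eta^*(y))\le Ld(x,y)$ for all $x,y$.*

*(b) The learned MDP has a bisimulation pseudometric $D\le Ld$.*

*(c) The true belief MDP has a bisimulation pseudometric with $D(b,b')\le Ld(\phi(b),\phi(b'))$, and $\phi$ has a right inverse $\psi$.*

Case (a) is the earlier hypothesis. Case (b) covers Lipschitz models: if the transitions can be coupled with $\|R_1-R_2\|_p\le K_Rd(x_1,x_2)$ and $\|d(X_1',X_2')\|_p\le K_\tau d(x_1,x_2)$, where $\gamma K_\tau<1$, take $D=Ld$ with $L=K_R/(1-\gamma K_\tau)$. For example, a one-step choice between rewards $0$ and $x\pm1$, with a fair sign, satisfies (b) but violates (a) at $x=0$. Case (c) asks for no regularity of the learned kernel. For $p=1$ it is automatic for belief-valued latents over finitely many states (Proposition 3).

Split $e_*=e_R+e_\tau$, and set

$$e_R=\frac{\epsilon_R}{1-\gamma},\qquad e_\tau=\frac{\gamma L\epsilon_\tau}{1-\gamma},\qquad (u,v)=\begin{cases}(e_*,0)&\text{in case (a)},\\(e_R,e_\tau)&\text{in cases (b), (c)}.\end{cases}\tag{3}$$

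### 4.2 SIMULATION LEMMA

One condition covers all three cases. Its parameter $u$ measures error that is uniform along trajectories, and $v$ measures error that can concentrate on rare trajectories.

**Definition 1** (Tracking). For $u,v\ge0$, a learned model *$(u,v)$-tracks* $\mathcal P$ if there are a set $\mathcal G\subseteq\Delta\times\hat\Delta$ containing the graph of $\phi$ and a function $F:\mathcal G\to[0,\infty)$, at most $v$ on that graph, with the following property. For every $(b,x)\in\mathcal G$ and $a$, one can jointly draw $(R,B')\sim P(\cdot\mid b,a)$, $(\hat R,X')\sim\hat P(\cdot\mid x,a)$ and a latent $Y'$ with $(B',Y')\in\mathcal G$ so that

$$\|J+\gamma F(B',Y')\|_p\le F(b,x)+(1-\gamma)u,\qquad \gamma\|F(B',Y')\|_p\le F(b,x),\tag{4}$$

where $J=|R-\hat R|+\gamma W_p(\hat\eta^*(X'),\hat\eta^*(Y'))$.

**Lemma 1.** *Tracking Lemma. Under Assumptions 1 and 2, the learned model $(u,v)$-tracks $\mathcal P$ with $(u,v)$ as in (3).*

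**Definition 2** (Near-optimality). A controller is *$(u,v)$-optimal* if

$$\big\|\gamma^T(\rho(M_T)-u)_+\big\|_p\le v$$

for every stopping time $T$ of its memory chain, the variable being zero when $T=\infty$.

When $p=1$ and $u=0$, this just says $\rho(m_0)\le v$, because $\gamma^t\rho(M_t)$ is a nonnegative supermartingale.

**Lemma 2.** *Gap-Free Simulation Lemma. Suppose the learned model $(u,v)$-tracks $\mathcal P$. For every $b$ there is a $(2u,2v)$-optimal controller $\sigma$ from $b$, with first action $\hat\pi^*(\phi(b))$, such that*

$$W_p\big(\eta^\sigma(m_0),\hat\eta^*(\phi(b))\big)\le u+v.$$

### 4.3 ERROR BOUNDS

The bound involves two quantities that depend only on the true POMDP. The first is the modulus

$$\omega_b(u,v)=\sup\big\{\operatorname{err}_b(\eta^\sigma(m_0)):\sigma\text{ is a }(u,v)\text{-optimal controller from }b\big\}.$$

For the second, let $\operatorname{gap}(b)$ be the smallest *positive* value of $g(b,\cdot)$, or $\infty$ if there is none. Define the *gap profile*

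$$\mu_b(z)=\sup_{\sigma\text{ optimal from }b}\mathbb E\,\gamma^{pT_z},\qquad T_z=\inf\{t:\operatorname{gap}(B_t)\le z\}.$$

This is the discounted probability that optimal behavior meets a close decision.

**Theorem 1.** *Gap-Free Latent Optimality Error Bound. Under Assumptions 1 and 2, with $(u,v)$ as in (3), every $b\in\Delta$ satisfies*

$$\operatorname{err}_b\big(\hat\eta^*(\phi(b))\big)\le e_*+\omega_b(2u,2v)\le e_*+\Lambda\inf_{z>0}\left[\mu_b(2u+z)+\left(\frac{2v}{z}\right)^p\right]^{1/p}\tag{5}$$

*and $g(b,\hat\pi^*(\phi(b)))\le2e_*$. Both conclusions hold for any $(u,v)$-tracking model, with $u+v$ in place of $e_*$.*

This contains Theorem 1 of Anonymous (2026). Its hypotheses give $(u,v)=(e_*,0)$, $\mathcal N^*(b)=\{\eta_P^*(b)\}$, and $\mu_b(2e_*+z)=0$ for $z<\Delta_*-2e_*$. The right side of (5) is then $e_*$, and the second conclusion gives $\hat\pi^*\circ\phi=\pi^*$.

**Corollary 1.** *Margin Error Bound. Suppose in addition that, for some $\alpha,\Delta_0>0$,*

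$$\mu_b(z)\le(z/\Delta_0)^\alpha\qquad\text{for all }z>0.\tag{6}$$

*Then $\operatorname{err}_b(\hat\eta^*(\phi(b)))\le C_{\alpha,p}\,\mathcal R$, where $C_{\alpha,p}$ depends only on $\alpha,p$ and*

$$\mathcal R=e_*+\Lambda\left(\frac{u}{\Delta_0}\right)^{\alpha/p}+\Lambda\left(\frac{v}{\Delta_0}\right)^{\alpha/(\alpha+p)}.$$

Condition (6) concerns only optimal trajectories from $b$. It places no condition on the other beliefs that the learned policy may visit.

### 4.4 CONVERGENCE

**Proposition 1.** *Gap-Free Convergence. Fix $\mathcal P$ and $b$. Along any sequence of learned models satisfying Assumptions 1 and 2 with $e_*\to0$,*

$$\operatorname{err}_b\big(\hat\eta^*(\phi(b))\big)\longrightarrow0.$$

*The learned laws converge to $\eta_P^*(b)$ along every such sequence if and only if $\mathcal N^*(b)$ is a singleton.*

The set-valued target is therefore unavoidable when tied policies have different return laws.

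## 5 MATCHING LOWER BOUNDS

### 5.1 A CONVERSE FOR EVERY POMDP

Let $\mathcal E_b(u,v)$ be the supremum of $\operatorname{err}_b(\hat\eta^*(\phi(b)))$ over all learned models that $(u,v)$-track $\mathcal P$. Put $\kappa=2$ if $p=1$ and $\kappa=1$ otherwise.

**Theorem 2.** *Instance-Wise Converse. Fix any $\mathcal P$, $b$ and $u,v\ge0$.*

*(i) We have*

$$\omega_b(2u,\kappa v)-(u+v)\le\mathcal E_b(u,v)\le\omega_b(2u,2v)+(u+v).$$

*In particular, $|\mathcal E_b(u,v)-\omega_b(2u,2v)|\le u+v$ if $p=1$ or $v=0$.*

*(ii) Let $L>0$ and $u+v>0$. For every $(u,v)$-optimal controller $\sigma$ from $b$, some learned model satisfies Assumptions 1 and 2(b) with $\epsilon_R=0$ and $\gamma L\epsilon_\tau=2(u+v)$, and has $\hat\eta^*(\phi(b))=\eta^\sigma(m_0)$ under every tie-breaking rule.*

Part (ii) shows that the modulus also determines the rate within the smaller class (b). Fix $L>0$ and $0<r\le1$, and let $\epsilon_R=\epsilon_\tau=\epsilon\to0$. The worst error in that class lies between $\omega_b(\gamma L\epsilon/4,\gamma L\epsilon/4)$ and $e_*+\omega_b(2e_*,2e_*)$. It is therefore $O(\epsilon^r)$ exactly when $\omega_b(\epsilon,\epsilon)=O(\epsilon^r)$.

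### 5.2 MINIMAX RATES

No other use of the learned model improves on Corollary 1. We normalize rewards to $[-2,2]$, so that $\Lambda=4/(1-\gamma)$.

**Theorem 3.** *Minimax Lower Bound. Let $\gamma\ge1/2$, let $L,\alpha,\Delta_0>0$, and let $\epsilon_R,\epsilon_\tau\ge0$ satisfy $e_*\le\Delta_0\le\Lambda/8$. Fix a case of Assumption 2. Consider any rule that maps a learned model and an initial belief to a law $\tilde\eta$. There are a finite POMDP, a belief $b$ with $\mathcal N^*(b)=\{\eta_P^*(b)\}$, and a learned model such that Assumption 1, the chosen case and (6) hold, and*

$$W_p\big(\tilde\eta,\eta_P^*(b)\big)\ge c_{\alpha,p}\,\mathcal R,$$

*where $c_{\alpha,p}>0$ depends only on $\alpha,p$.*

## 6 DISCUSSION

Table 1: Error guarantees under Assumption 1. The last two rows are minimax rates up to constants depending on $\alpha,p$.

| Result | Regularity | Gap hypothesis | Error |
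|---|---|---|---|
| Anonymous (2026) | (a) | uniform gap $>2e_*$ | $e_*$ |
| Theorem 1 | (a), (b) or (c) | none | $e_*+\omega_b(2u,2v)$ |
| Corollary 1, Theorem 3 | (a) | margin (6) | $e_*+\Lambda(e_*/\Delta_0)^{\alpha/p}$ |
| Corollary 1, Theorem 3 | (b) or (c) | margin (6) | $e_*+\Lambda(e_R/\Delta_0)^{\alpha/p}+\Lambda(e_\tau/\Delta_0)^{\alpha/(\alpha+p)}$ |

Transition errors have the worse exponent because they can accumulate in the latent state and then concentrate on a rare decision. For $p=\alpha=1$, reward errors enter linearly, while transition errors enter through a square root.

Like the earlier theorem, these results assume uniform one-step error and exact planning in the learned model. Proposition 1 is pointwise in $b$. For $p>1$, Theorem 2(i) leaves a factor of two in the second argument of $\omega_b$.

## 7 CONCLUSION

An action gap is not needed to bound the error of a learned optimal return law. The error is governed by the return laws of true policies whose remaining regret is small at all stopping times. This description recovers the earlier bound, has a converse for every POMDP, and gives minimax rates under a margin condition.

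## A ADDITIONAL THEORETICAL RESULTS

### A.1 SCOPE OF THE UNIFORM GAP

**Proposition 2.** *Uniform Gaps Force a Constant Policy. If $\Delta$ is convex and the optimal action is unique at every belief, then $\pi^*$ is constant.*

### A.2 REGULARITY OF BELIEF DYNAMICS

Write $|\nu|_1$ for the total absolute mass of a signed measure.

**Proposition 3.** *Automatic Regularity. Let $p=1$ and let the hidden state space $\mathcal S$ be finite. The belief MDP has a bisimulation pseudometric with*

$$D(b,b')\le\frac{2\Lambda}{1-\gamma}|b-b'|_1.$$

Thus, if $\hat\Delta=\Delta$, $\phi$ is the identity and $d(b,b')=|b-b'|_1$, case (c) holds with $L=2\Lambda/(1-\gamma)$ for every learned kernel. Theorem 1 then needs only Assumption 1.

## B PROOFS

### B.1 PROOF OF LEMMA 1

*Proof.* In case (a), take $\mathcal G$ to be the graph of $\phi$, $F=0$ and $Y'=\phi(B')$. The coupling in Assumption 1 gives $\|J\|_p\le\epsilon_R+\gamma L\epsilon_\tau=(1-\gamma)e_*$, which proves (4).

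In the other cases take $\mathcal G=\Delta\times\hat\Delta$ and $Y'=X'$.

- In case (b), set $F(b,x)=e_\tau+D(\phi(b),x)$. Couple $P(\cdot\mid b,a)$ with $\hat P(\cdot\mid\phi(b),a)$ by Assumption 1, and the latter with $\hat P(\cdot\mid x,a)$ by (2).
- In case (c), set $F(b,x)=e_\tau+D(b,\psi(x))$. Couple $P(\cdot\mid b,a)$ with $P(\cdot\mid\psi(x),a)$ by (2), and the latter with $\hat P(\cdot\mid x,a)$ by Assumption 1. Note that $D(b',\psi(x'))\le Ld(\phi(b'),x')$ for all $b',x'$.

In both cases $F(b,\phi(b))=e_\tau$. Glue the two couplings. Let $I_1,N_1$ be the absolute reward difference and the $D$-distance between successors in the coupling from (2). Let $I_2,N_2$ be the absolute reward difference and $L$ times the latent distance in the coupling from Assumption 1. Then

$$\|I_1+\gamma N_1\|_p\le F(b,x)-e_\tau,\qquad\|I_2\|_p\le(1-\gamma)e_R,\qquad\gamma\|N_2\|_p\le(1-\gamma)e_\tau.$$

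The triangle inequality gives $J\le I_1+I_2$ and $F(B',X')\le e_\tau+N_1+N_2$. Both inequalities in (4) now follow from Minkowski's inequality. □

### B.2 PROOF OF LEMMA 2

*Proof.* We begin with a *comparison principle*. Let $w:\mathcal G\to[0,\infty)$ be bounded, and suppose that each $(b,x)\in\mathcal G$ has an action for which

$$w(b,x)\le\|J+\gamma w(B',Y')\|_p.\tag{7}$$

Then $w\le F+u$. Indeed, let $k=\sup(w-F)_+<\infty$. By (4) and (7), $w\le F+(1-\gamma)u+\gamma k$. Hence $k\le(1-\gamma)u+\gamma k$, so $k\le u$.

Define $\sigma$ on the memory space $\mathcal G$. At memory $(b,x)$, its belief is $b$, its action is $\hat\pi^*(x)$, and its next memory is $(B',Y')$. The function

$$w_1(b,x)=W_p\big(\eta^\sigma(b,x),\hat\eta^*(x)\big)$$

is bounded by the moment assumptions. Given $(R,B',\hat R,X',Y')$, draw $G\sim\eta^\sigma(B',Y')$ and $\hat G\sim\hat\eta^*(X')$ by applying their quantile functions to one independent uniform variable. Then $R+\gamma G\sim\eta^\sigma(b,x)$ and $\hat R+\gamma\hat G\sim\hat\eta^*(x)$. The conditional $L^p$ norm of their difference is at most

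$$|R-\hat R|+\gamma W_p\big(\eta^\sigma(B',Y'),\hat\eta^*(X')\big)\le J+\gamma w_1(B',Y').$$

So $w_1$ satisfies (7), and $w_1\le F+u$.

Next let $w_2(b,x)=(V^*(b)-\hat V^*(x))_+$, and use the action $\pi^*(b)$. Since a difference of means is at most $W_p$,

$$V^*(b)-\hat V^*(x)\le\mathbb E\big[R-\hat R+\gamma V^*(B')-\gamma\hat V^*(X')\big]\le\mathbb E\big[J+\gamma w_2(B',Y')\big].$$

So $w_2$ also satisfies (7). It follows that $\rho\le w_1+w_2\le2F+2u$.

Start $\sigma$ at $m_0=(b,\phi(b))$. Then $w_1(m_0)\le u+v$. By the second inequality in (4), $(\gamma^tF(M_t))^p$ is a nonnegative supermartingale. Optional stopping gives

$$\|\gamma^T(\rho(M_T)-2u)_+\|_p\le2\|\gamma^TF(M_T)\|_p\le2F(m_0)\le2v.\qquad\square$$

### B.3 PROOF OF THEOREM 1

*Proof.* By Lemma 1, it suffices to treat a $(u,v)$-tracking model. Take the controller from Lemma 2. The triangle inequality gives the first inequality in (5). Taking $T=0$ in Definition 2 and using (1) gives $g(b,\hat\pi^*(\phi(b)))\le\rho(m_0)\le2(u+v)$.

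To bound the modulus, let $\sigma$ be any $(2u,2v)$-optimal controller from $b$, and set

$$T=\inf\{t:g(B_t,A_t)>0\}.$$

Let $\sigma'$ follow $\sigma$ before time $T$ and $\pi^*$ from time $T$ onward. This is a controller with memory space $\mathcal M\sqcup\Delta$, and it is optimal by (1). Couple the two so that they share all rewards before $T$ and all beliefs up to and including $T$. Their returns differ by at most $\Lambda\gamma^T$, so

$$\operatorname{err}_b(\eta^\sigma(m_0))^p\le\Lambda^p\,\mathbb E\gamma^{pT}.$$

Fix $z>0$ and split the event $\{T<\infty\}$. If $g(B_T,A_T)\le2u+z$, the trajectory of $\sigma'$ has $T_{2u+z}\le T$. This part contributes at most $\mu_b(2u+z)$ to $\mathbb E\gamma^{pT}$. Otherwise (1) gives $\rho(M_T)-2u>z$. This part contributes at most

$$z^{-p}\,\mathbb E\big[\gamma^{pT}(\rho(M_T)-2u)_+^p\big]\le(2v/z)^p.$$

Take the supremum over $\sigma$ and the infimum over $z$. □

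### B.4 PROOF OF COROLLARY 1

*Proof.* If $v=0$, let $z\downarrow0$ in (5). Otherwise take $z=\Delta_0(v/\Delta_0)^{p/(\alpha+p)}$. Since $(2u+z)^\alpha\le(4u)^\alpha+(2z)^\alpha$, the bracket in (5) is at most

$$4^\alpha(u/\Delta_0)^\alpha+(2^\alpha+2^p)(v/\Delta_0)^{\alpha p/(\alpha+p)}.$$

The claim follows from subadditivity of the $p$-th root. □

### B.5 PROOF OF PROPOSITION 1

*Proof.* For $\mathbf a\in\mathcal A^n$, let $\mathbb P^{\mathbf a}$ be the law of $(B_0,\dots,B_n)$ when that fixed action sequence is played from $b$. For any controller and any $f\ge0$,

$$\mathbb E\big[f(B_0,\dots,B_n)\mathbf 1\{(A_0,\dots,A_{n-1})=\mathbf a\}\big]\le\mathbb E^{\mathbf a}f.$$

To see this, integrate out $B_n$, drop the indicator for $A_{n-1}$, and repeat. Therefore

$$\mu_b(z)\le\gamma^{pn}+\sum_{\mathbf a\in\mathcal A^n}\mathbb P^{\mathbf a}(T_z\le n).$$

Because $\operatorname{gap}>0$ everywhere, each summand vanishes as $z\downarrow0$. As $n$ is arbitrary, $\mu_b(z)\to0$. For fixed $z$, (5) bounds the limit superior of the error by $\Lambda\mu_b(2z)^{1/p}$. Letting $z\downarrow0$ proves the first claim, and with it the "if" direction.

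Conversely, an optimal controller is $(0,v)$-optimal for every $v>0$. By Theorem 2(ii), every element of $\mathcal N^*(b)$ is the learned optimal law of models with arbitrarily small $e_*$. □

### B.6 PROOF OF THEOREM 2

*Proof.* We use the Snell envelope from optimal stopping. Given a controller and a bounded $f\ge0$ on $\mathcal M$, let $S_f(m)=\sup_T\|\gamma^Tf(M_T)\|_p$ for the chain started at $m$. Then $S_f$ is bounded and measurable, and

$$S_f\ge f,\qquad\gamma\|S_f(M')\|_p\le S_f(m).\tag{8}$$

Indeed, define $f_0=f^p$ and $f_{n+1}(m)=\max\{f(m)^p,\gamma^p\mathbb E_mf_n(M')\}$. By backward induction, $f_n$ is the supremum of $\mathbb E[\gamma^{pT}f(M_T)^p]$ over $T\le n$. It differs from $S_f^p$ by at most $\gamma^{pn}\sup f^p$, and passing to the limit gives (8).

**Part (i).** The upper bound is Theorem 1. For the lower bound, let $\sigma$ be $(2u,\kappa v)$-optimal. Put $F=S_f/\kappa$ with $f=(\rho-2u)_+$. Then $F(m_0)\le v$ and $\rho\le2u+\kappa F$. Define a bonus and its expected total by

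$$c(m)=(1-\gamma)u+F(m)-\gamma\|F(M')\|_p,\qquad C(m)=\mathbb E_m\sum_t\gamma^tc(M_t).$$

By (8), $c\ge(1-\gamma)u$, so $C\ge u$. When $p=1$, the sum telescopes to $C=u+F$. In either case $C\ge u+(\kappa-1)F$, and hence

$$\rho\le C+F+u.\tag{9}$$

Take $\hat\Delta=\mathcal M\sqcup\Delta$ with any metric. On $\Delta$, let $\beta$ be the identity and $F=0$. Set $\phi(b)=m_0$ and $\phi(b')=b'$ for $b'\ne b$. The learned transitions are as follows.

- At $m\in\mathcal M$ under $a_\sigma(m)$, output $(R+c(m),M')$.
- At any other $(x,a)$, draw $(R,B')\sim P(\cdot\mid\beta(x),a)$ and output $(R-F(x)-(1-\gamma)u,\ B')$.

Let $\mathcal G=\{(\beta(x),x):x\in\hat\Delta\}$ and $Y'=X'$. The first kind of transition satisfies (4) by (8) and the definition of $c$. The second satisfies (4) because $F=0$ at the successor. So the model $(u,v)$-tracks $\mathcal P$.

The bounded function equal to $V^*-u$ on $\Delta$ and to $V^\sigma+C$ on $\mathcal M$ solves the learned Bellman optimality equation. This is immediate on $\Delta$. At $m\in\mathcal M$, the action $a_\sigma(m)$ has backup $V^\sigma(m)+C(m)$. By (9), every other action has backup at most

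$$V^*(\beta(m))-F(m)-u\le V^\sigma(m)+C(m).$$

We may therefore take $\hat\pi^*=a_\sigma$ on $\mathcal M$.

The learned return from $m_0$ is the return of $\sigma$ plus $\sum_t\gamma^tc(M_t)$. Let $w(m)$ be the $L^p$ norm of this sum from $m$, and set $w=0$ on $\Delta$. By the conditional Minkowski inequality, $w$ satisfies (7), so $w(m_0)\le u+v$. Thus $\mathcal E_b(u,v)\ge\operatorname{err}_b(\eta^\sigma(m_0))-(u+v)$. Take the supremum over $\sigma$.

**Part (ii).** Since $\sigma$ is $(u,v)$-optimal, $S_\rho(m_0)\le u+v$. Put $h=S_\rho+\xi$, with $\xi>0$ small enough that $(1+\gamma)h(m_0)\le2(u+v)$. By (8), $h>\rho$ and $\gamma\|h(M')\|_p\le h(m)$.

Take $\hat\Delta=\mathcal M\sqcup(\Delta\times[0,\gamma^{-1}\sup h])$, with $\beta(b',y)=b'$ and $h(b',y)=y$. Set $\phi(b)=m_0$ and $\phi(b')=(b',0)$ for $b'\ne b$. Each learned transition at $(x,a)$ is built on a true transition $(R,B')\sim P(\cdot\mid\beta(x),a)$.

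- At $m$ under $a_\sigma(m)$, output $(R,M')$.
- At $m$ under another action, output $(R,(B',h(m)/\gamma))$.
- At $(b',y)$, output $(R-y,(B',0))$.

In every case $\beta(X')=B'$ and

$$\big\||R-\hat R|+\gamma h(X')\big\|_p\le h(x).\tag{10}$$

Define $D(x,x)=0$ and, for $x_1\ne x_2$,

$$D(x_1,x_2)=h(x_1)+h(x_2)+\Lambda\mathbf 1\{\beta(x_1)\ne\beta(x_2)\}.$$

This satisfies the triangle inequality. It is a metric because each belief has only one latent with $h=0$. Set $d=D/L$.

We check (2). For $x_1=x_2$, use identical transitions. For distinct latents with the same belief, glue the transitions along a common $(R,B')$ and apply (10) twice. For different beliefs, use independent transitions, which adds at most $(1-\gamma)\Lambda+\gamma\Lambda=\Lambda$. So Assumption 2(b) holds.

On the range of $\phi$ we have $\hat R=R$ and $h\le h(m_0)$. Hence (10) gives

$$\gamma\|D(\phi(B'),X')\|_p\le\gamma h(m_0)+h(m_0)\le2(u+v),$$

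which is Assumption 1 with the stated constants.

Finally, the function equal to $V^*(b')-y$ at $(b',y)$ and to $V^\sigma$ on $\mathcal M$ solves the learned Bellman optimality equation. Indeed, at $m$ every action other than $a_\sigma(m)$ has backup at most $V^*(\beta(m))-h(m)<V^\sigma(m)$. So $a_\sigma(m)$ is the unique optimal action, and $\hat\eta^*(m_0)=\eta^\sigma(m_0)$. □

### B.7 PROOF OF THEOREM 3

*Proof.* Let $H=1/(1-\gamma)$ and $n=\lceil H\rceil$. For $\zeta\in(0,\Delta_0]$, put

$$q=(\zeta/\Delta_0)^\alpha,\qquad\theta=\zeta/(\gamma H).$$

Both lie in $(0,1]$, since $\Delta_0\le H/2\le\gamma H$. We build finite POMDPs $\mathcal P_j$, $j\in\{-1,0,1\}$, on a common state space, with each observation revealing the new state. The learned model is the belief MDP of $\mathcal P_0$ on the whole simplex. The encoder is the identity, and ties are broken in a fixed order. The true model is $\mathcal P_{-1}$ or $\mathcal P_1$, so the rule receives the same input in both.

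**Common structure.** The process moves through corridor stages $0,\dots,n$. From stage $n$ it enters a choice stage with probability $q$, and an absorbing sink otherwise. At the choice stage, the safe action leads to the sink. The risky action leads to an absorbing winning or losing stage, each with probability $1/2$. The two actions coincide elsewhere.

Each state other than the sink carries a tag $y\in[-\theta,\theta]$. The winning and losing stages pay $1+y$ and $-1+y$ per step, and all other rewards are zero. Let $b$ be the point mass at stage $0$ with tag $0$.

For two point masses at the same stage, set $D=\lambda|y-y'|$, with a stage weight $\lambda\in(0,H]$ given below. For any other distinct beliefs, set $D=\Lambda$. This is a metric, and we take $d=D/L$. Pairs at distance $\Lambda$ satisfy (2) and the inequality in (a) automatically. All couplings below share their coin flips. To check Assumption 1 at a general belief, they also share the current hidden state.

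**Family R.** The only tag is $0$, and $\mathcal P_j$ adds $j\theta$ to the winning and losing rewards. Cases (a)–(c) all hold. Taking $\zeta=\gamma e_R$ gives $\theta=\epsilon_R$, so Assumption 1 holds.

**Family T.** The tags are $0,\pm\theta$, and $\lambda=1$. Every transition of $\mathcal P_j$ into a tagged state sets the tag to $j\theta$. The current tag thus affects only the current reward, so cases (a)–(c) all hold. Taking $\zeta=e_\tau$ gives $\theta=L\epsilon_\tau$, so Assumption 1 holds.

**Family D.** The tags are $k\theta/n$ for integers $|k|\le n$. In $\mathcal P_j$, each of the $n$ steps within the corridor adds $j\theta/n$ to the tag, with clipping to $[-\theta,\theta]$. Other steps preserve the tag. Take $\lambda=q^{1/p}H$ in the corridor and $\lambda=H$ afterwards.

In every $\mathcal P_j$, the left side of (2), divided by $|y-y'|$, is at most $\gamma q^{1/p}H$ at stages $0,\dots,n$. It is at most $\gamma H$ at the choice stage and equals $1+\gamma H=H$ at the winning and losing stages. So (b) and (c) hold.

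Take $\zeta=\Delta_0(e_\tau/\Delta_0)^{p/(\alpha+p)}$. Then $q^{1/p}\zeta=e_\tau$, that is, $q^{1/p}\theta=L\epsilon_\tau$. True and learned rewards agree, and the successors are within $D$-distance $q^{1/p}H\theta/n\le L\epsilon_\tau$. So Assumption 1 holds.

**Separation.** In every family, the risky action of $\mathcal P_j$ has value $j\zeta$ at the choice state reached from $b$. No other reachable state has a finite gap. For $j=\pm1$ we therefore have $\mu_b(z)\le q\mathbf 1\{z\ge\zeta\}$, which gives (6).

The optimal return law is unique in both true models. In $\mathcal P_{-1}$ the optimal return is $0$. In $\mathcal P_1$ it is $\gamma^{n+2}H(\theta\pm1)$ with probability $q/2$ for each sign, and $0$ otherwise. For $\gamma\ge1/2$ we have $\gamma^H\ge1/4$, so $\gamma^{n+2}\ge1/32$. Also $\tfrac12(|\theta+1|^p+|\theta-1|^p)\ge1$. The two laws are thus at least $q^{1/p}H/32$ apart in $W_p$. On one of them, the rule errs by at least

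$$\frac{\Lambda}{256}\left(\frac{\zeta}{\Delta_0}\right)^{\alpha/p}.$$

Up to constants depending on $\alpha,p$, families R, T and D therefore give

$$\Lambda(e_R/\Delta_0)^{\alpha/p},\qquad\Lambda(e_\tau/\Delta_0)^{\alpha/p},\qquad\Lambda(e_\tau/\Delta_0)^{\alpha/(\alpha+p)}.$$

A family whose error parameter is zero is omitted.

For the linear term, start families R and T at the winning stage with tag $0$. Then $\mu_b=0$, and the deterministic returns of $\mathcal P_{\pm1}$ differ by $2e_R$ and $2e_\tau$, respectively. This gives lower bounds $e_R$ and $e_\tau$.

In case (a), use the bounds from R and T together with $e_*\le2\max\{e_R,e_\tau\}$. In cases (b) and (c), use all three families. The largest available bound is at least $c_{\alpha,p}\mathcal R$. □

### B.8 PROOF OF PROPOSITION 2

*Proof.* Let $b_\lambda=(1-\lambda)b_0+\lambda b_1$ for $\lambda\in[0,1]$. The expected return of a fixed history-based plan is affine in $\lambda$, with slope at most $\Lambda$ in absolute value. As a supremum of such functions, $Q^*(b_\lambda,a)$ is continuous in $\lambda$. The sets on which each action is strictly best are therefore relatively open. They are disjoint and cover $[0,1]$, so only one is nonempty. Hence $\pi^*(b_0)=\pi^*(b_1)$. □

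### B.9 PROOF OF PROPOSITION 3

*Proof.* Call a reward–observation pair a *signal*, and let $\nu_b^a$ be its law at $(b,a)$. Let $\bar\nu^a$ be the signal law under a uniform hidden state. Then $\nu_b^a$ has a density $f_b^a\le|\mathcal S|$ with respect to $\bar\nu^a$.

We couple all beliefs at once by shared rejection sampling, as in Kleinberg & Tardos (2002). Draw independent pairs $(\Sigma_i,U_i)\sim\bar\nu^a\otimes\mathrm{Unif}[0,|\mathcal S|]$. Belief $b$ receives the first $\Sigma_i$ with $U_i\le f_b^a(\Sigma_i)$. This signal has law $\nu_b^a$ and determines $(R_b,B_b')$. Considering the first proposal accepted by either $b$ or $b'$ shows that their signals differ with probability at most

$$\frac{\int|f_b^a-f_{b'}^a|\,d\bar\nu^a}{\int\max\{f_b^a,f_{b'}^a\}\,d\bar\nu^a}\le|\nu_b^a-\nu_{b'}^a|_1.\tag{11}$$

Set $D_0=0$ and

$$D_{n+1}(b,b')=\max_a\mathbb E\big[|R_b-R_{b'}|+\gamma D_n(B_b',B_{b'}')\big].$$

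Each $D_n$ is measurable, and it is a pseudometric because the coupling is simultaneous. The sequence increases and is bounded by $\Lambda$. Its limit $D$ satisfies (2) with $p=1$ by monotone convergence.

Fix $b,b',n$, and run the coupled chains with the maximizing actions. If $T$ is the first step at which their signals differ, then

$$D_n(b,b')\le\Lambda\sum_{t<n}\gamma^t\,\mathbb P(T=t).$$

On $\{T\ge t\}$, the action at time $t$ is a function of the common signal history $h$. These functions define one deterministic plan. Let $q(h),q'(h)$ be the densities of the length-$t$ history under this plan from $b,b'$, with respect to a common dominating measure. Let $\nu_h,\nu_h'$ be the corresponding laws of the next signal. Both chains follow the plan on $\{T\ge t\}$, so the law of $h$ restricted to that event has density at most $\min\{q,q'\}$.

If $q\le q'$, then

$$q\,|\nu_h-\nu_h'|_1=2\,|(q\nu_h'-q\nu_h)_+|_1\le2\,|q'\nu_h'-q\nu_h|_1,$$

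and the case $q'\le q$ is symmetric. Integrate over $h$ and use (11). This bounds $\mathbb P(T=t)$ by twice the $|\cdot|_1$ distance between the two laws of the length-$(t+1)$ history. Those laws are the images of $b$ and $b'$ under one Markov kernel, so $\mathbb P(T=t)\le2|b-b'|_1$. Summing over $t$ and letting $n\to\infty$ proves the claim. □
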